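# The Computational Price of Adversarial Transitions in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online learning in episodic Markov decision processes with $S$ states, where an adversary chooses the losses and also the transitions at $\Lambda$ fixed steps. Existing algorithms either take time exponential in $S$ or have regret bounds of at least $S^{\Lambda/2}\sqrt K$ over $K$ episodes. For a fixed number of actions and every placement of the adversarial steps, we determine the regret against Markov policies that is attainable in polynomial time with full information, up to a polynomial factor whose degree does not depend on $\Lambda$. It is $S^{\Lambda/4+O(1)}\sqrt K$ for consecutive steps and rises to $S^{\Lambda/2+O(1)}\sqrt K$ as the steps move apart. For consecutive steps we also find the trade-off between running time and the number of episodes needed, even under bandit feedback. The upper bounds are unconditional. The lower bounds assume hardness of sparse noisy parity, in its standard form for consecutive steps and in a block form otherwise.

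## 1 INTRODUCTION

Acting well in a changing environment is a basic goal of reinforcement learning. A common model is an episodic *Markov decision process* (MDP) whose losses vary arbitrarily between episodes. The learner is judged by its *regret* against the best fixed Markov policy. If the transitions are stationary, efficient algorithms attain regret of order $\sqrt K$ with polynomial dependence on all other parameters (Jin et al., 2020). If all transitions may vary, the problem is computationally hard for long horizons, even with full information (Abbasi-Yadkori et al., 2013).

Many systems lie between these extremes: their dynamics are stable except at a few points. Schlisselberg, Lancewicki and Mansour (2026) modeled this by letting the transitions vary at only $\Lambda$ steps, and gave two algorithms. For consecutive steps and a fixed horizon and number of actions, the first runs in polynomial time for fixed $\Lambda$ and has regret $S^{\Lambda/2+O(1)}\sqrt K$. The second has regret $\tilde O(S^{3/2}\sqrt K+S^2)$, but enumerates exponentially many policies. They left the computational complexity of the model as an open problem.

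We address this problem here. We show that the first bound can be improved in polynomial time and that, under a standard assumption, the second cannot be attained in polynomial time. In more detail:

- We define a quantity $\Gamma$ from the gaps between the adversarial steps, and give a polynomial-time algorithm with full-information regret $\sqrt{K\Gamma}$, up to a factor of fixed degree (Theorem 3.1).
- We prove a matching conditional lower bound (Theorem 3.6 and Corollary 3.7). With unlimited time, the full-information regret bound does not depend on $\Lambda$, so this cost is purely computational.
- For consecutive steps, we show that with time $S^{O(d)}$ the number of episodes needed for small average regret is $(S/d)^{\Lambda/2}S^{O(1)}$. This holds under bandit feedback with unknown stationary transitions (Theorem 4.1 and Corollary 4.4). We also obtain bandit regret $S^{3\Lambda/8+O(1)}\sqrt K$ in polynomial time.

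## 2 PRELIMINARIES & RELATED WORK

### 2.1 MDPs with Adversarial Steps

There are $S$ states, $A\ge2$ actions $0,\dots,A-1$, and $K$ episodes of $H$ steps, each beginning in a fixed start state. The *adversarial steps* $1\le h_1<\dots<h_\Lambda<H$ are known. In episode $t$, the transition kernel at an adversarial step $h$ is $p^t_h$. At every other step it is an unknown stationary kernel $p_h$. The losses $\ell^t_h(s,a)\in[0,1]$ may vary at all steps. All kernels and losses are fixed before play begins.

The learner may act on its whole history. Its regret is its expected total loss minus $\min_\pi\sum_tV_t(\pi)$, where $\pi$ ranges over Markov policies and $V_t(\pi)$ is the expected loss of $\pi$ in episode $t$.

Under *bandit feedback*, the learner sees its trajectory and the losses on it. Under *full information*, it sees all kernels and losses of an episode once that episode ends. In the latter case we assume that the stationary kernels are known, which costs at most $H$ in regret.

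Throughout, "polynomial time" means polynomial in $S,A,H,K$ for fixed $\Lambda$. An $O(1)$ in the exponent of a regret or episode bound is an absolute constant.

Put $h_0=0$ and $h_{\Lambda+1}=H$. For $0\le i\le\Lambda$, *segment* $i$ consists of the steps $h_i+1,\dots,h_{i+1}$. Define

$$
m_i=\min\{SA,\;A^{h_{i+1}-h_i}\},\qquad \Gamma=S^{\Lambda/2}\prod_{i=1}^{\Lambda-1}\sqrt{m_i}.
$$

**Example 1.** Fix $A$ and $\Lambda$. For consecutive adversarial steps, $\Gamma=\Theta(S^{\Lambda/2})$. If successive adversarial steps are at least $\log_AS$ apart, then $\Gamma=\Theta(S^{\Lambda-1/2})$.

### 2.2 Records and Flows

We use the conditioned occupancy measures of Schlisselberg et al. (2026), in the following notation. Call the first state $c_i$ of segment $i$ its *context*, and let $z_i$ be its last state-action pair. The *record* of a trajectory at a step $h$ of segment $i$ is

$$\alpha=(c_0,z_0,\dots,c_{i-1},z_{i-1},c_i;\,h,s,a),$$

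where $(s,a)$ is the pair at step $h$. The record is *complete* if $h=h_{i+1}$.

We also write $\alpha=(\sigma,c;h,s,a)$, where $\sigma$ is a complete record of segment $i-1$. For $i=0$, $\sigma$ is an extra *root* index $\emptyset$ and $c$ is the start state. A *flow* is a nonnegative solution of

$$
\begin{aligned}
\sum_a\mu(\sigma,c;h_i+1,s,a)&=\mu(\sigma)\,\mathbf 1\{s=c\},\\
\sum_{a}\mu(\sigma,c;h+1,s',a)&=\sum_{s,a}p_h(s'|s,a)\,\mu(\sigma,c;h,s,a)\qquad(h_i<h<h_{i+1}).
\end{aligned}\tag{1}
$$

It is a *unit flow* if $\mu(\emptyset)=1$, and then all its entries lie in $[0,1]$. A unit flow defines a strategy: choose $a$ with probability proportional to $\mu(\sigma,c;h,s,a)$, and arbitrarily if these entries all vanish.

Let $w_t(\alpha)=\prod_{i'=1}^ip^t_{h_{i'}}(c_{i'}|z_{i'-1})$ and $w_t(\emptyset)=1$. By induction on $h$, the strategy visits $\alpha$ in episode $t$ with probability $w_t(\alpha)\mu(\alpha)$. Its expected loss is therefore $\langle f_t,\mu\rangle$, where $f_t(\alpha)=w_t(\alpha)\ell^t_h(s,a)$ and $f_t(\emptyset)=0$. Since one record is visited per step, every flow satisfies

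$$\sum_\alpha w_t(\alpha)\mu(\alpha)\le(H+1)\,\mu(\emptyset).\tag{2}$$

For a Markov policy $\pi$, let $q^\pi_h(s,a|c)$ be the probability of $(s,a)$ at step $h$ when the segment starts in $c$. The flow of $\pi$ is the product

$$\mu^\pi(\alpha)=q^\pi_{h_1}(z_0|c_0)\cdots q^\pi_{h_i}(z_{i-1}|c_{i-1})\;q^\pi_h(s,a|c_i).\tag{3}$$

### 2.3 The Regularized Leader

Let $\Psi$ be a differentiable convex function on a convex set, with Bregman divergence $B_\Psi$. Given vectors $g_1,g_2,\dots$, the *regularized leader* $x_t$ minimizes $F_t(x)=\Psi(x)+\sum_{s<t}\langle g_s,x\rangle$. Define

$$\operatorname{st}_t=\sup_x\{\langle g_t,x_t-x\rangle-B_\Psi(x,x_t)\}.$$

Optimality gives $F_t(x)\ge F_t(x_t)+B_\Psi(x,x_t)$, and hence $\min F_{t+1}\ge\min F_t+\langle g_t,x_t\rangle-\operatorname{st}_t$. Summing yields the standard bound

$$\sum_t\langle g_t,x_t-x^*\rangle\le\Psi(x^*)-\min\Psi+\sum_t\operatorname{st}_t\tag{4}$$

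for every feasible $x^*$. We analyze exact minimizers and treat numerical accuracy in Appendix E.

### 2.4 Computation and Adversarial Transitions

With full information, exponential weights over all deterministic Markov policies has regret $O(H\sqrt{KSH\log A})$ for every $\Lambda$. Abbasi-Yadkori et al. (2013) took this approach and proved hardness by a reduction from agnostic parity learning. Their reduction needs a growing horizon. Ours adapts it to constant $\Lambda$ by using sparse parities. Random constraint satisfaction was used earlier to obtain sample lower bounds for efficient learners by Daniely, Linial and Shalev-Shwartz (2013) and Barak and Moitra (2016). Wang et al. (2026) study the different benchmark of history-dependent policies.

Hazan, Kale and Shalev-Shwartz (2012) used semidefinite relaxations to predict matrix entries online. Christiano (2014) introduced a log-determinant regularizer for predicting the labels of pairs of items, and Awasthi et al. (2015) sharpened its analysis and gave conditional lower bounds. Section 3 builds on this regularizer. In our setting, later contexts depend on earlier actions, the dynamics inside a segment are random, and the relaxed solution must be playable step by step.

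Section 4 uses the Kikuchi matrices of Wein, El Alaoui and Moore (2019). Time-sample trade-offs for offline refutation are due to Raghavendra, Rao and Schramm (2017) and Guruswami, Kothari and Manohar (2022). We turn these matrices into an online regularizer, by a measurement argument close to that of Kerenidis and de Wolf (2004). For bandit feedback we combine it with implicit exploration (Kocák et al., 2014), an added log-barrier (Bubeck, Cohen and Li, 2018), and lower-confidence kernels updated in epochs (Jin et al., 2023).

## 3 MATRIX RELAXATION AND ITS OPTIMALITY

This section treats full information. We first relax the product form (3) to a convex constraint on flows and bound the resulting regret. We then show that efficient learners cannot do much better.

### 3.1 The Relaxation

Let $E_j=m_0\prod_{i=1}^j(Sm_i)$ and $\bar\Gamma=\min_{0\le j\le\Lambda}\max\{E_j,\,E_\Lambda/E_j\}$.

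**Theorem 3.1.** *With full information, there is a learner running in time polynomial in $(SA)^\Lambda$, $H$ and $K$ whose regret is $O(H^{5/2}\sqrt{K\bar\Gamma})$. Moreover, $\bar\Gamma\le S^2A^{3/2}\,\Gamma$.*

Fix a minimizing $j$ and split the episode after segment $j$. Let $\mathcal U$ consist of the root and the records of segments $0,\dots,j$. Let $\mathcal V$ consist of a second root and the records of the shortened process formed by segments $j+1,\dots,\Lambda$, whose first context is arbitrary. Equations (1) define flows on $\mathcal U$ and on $\mathcal V$.

Each record of the full process corresponds to one pair $(\alpha,\beta)\in\mathcal U\times\mathcal V$. For records in segments $0,\dots,j$, we take $\beta=\emptyset$. For later records, $\alpha$ is complete in segment $j$.

Next we choose reference weights. For a step $h$ of segment $i$, let $\omega_h(\cdot|c)$ be the uniform distribution on state-action pairs if $m_i=SA$. Otherwise let it be the distribution at step $h$ when the segment starts in $c$ and actions are uniformly random. In both cases,

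$$q^\pi_h(\cdot|c)\le m_i\,\omega_h(\cdot|c)\quad\text{for every }\pi.\tag{5}$$

Let $\Omega$ be the diagonal matrix on $\mathcal U\sqcup\mathcal V$ whose entries are the products (3) with $\omega$ in place of $q^\pi$, and $1$ at the two roots. All flows vanish on records of weight zero, so in this section we discard those records.

**Definition 3.2 (Matrix relaxation).** The set $\mathcal X$ consists of the pairs $(\mu,X)$, where $\mu$ is a unit flow and

$$X=\begin{pmatrix}P&M\\M^\top&Q\end{pmatrix}$$

is a symmetric matrix on $\mathcal U\sqcup\mathcal V$ with entries in $[0,1]$, such that:

1. $M_{\alpha\beta}$ equals the value of $\mu$ at the record corresponding to $(\alpha,\beta)$, whenever there is one;
2. every column of $P$ is a flow on $\mathcal U$, every column of $Q$ is a flow on $\mathcal V$, and $P_{\emptyset\emptyset}=Q_{\emptyset\emptyset}=1$;
3. $\operatorname{Tr}(\Omega^{-1}X)\le3H\bar\Gamma$ and $\Omega+X\succ0$.

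On $\mathcal X$ we use the function $\Phi(X)=-\log\det(I+\Omega^{-1/2}X\Omega^{-1/2})$. The theorem rests on the following lemma, proved in Appendix A.

**Lemma 3.3.**

*(a) For each Markov policy $\pi$ there is $X^\pi\succeq0$ with $(\mu^\pi,X^\pi)\in\mathcal X$.*

*(b) For all $(\mu,X),(\mu',X')\in\mathcal X$ and all $t$,*

$$B_\Phi(X,X')\ge\frac{\langle f_t,\mu-\mu'\rangle^2}{8(H+1)^4}.$$

*Proof of Theorem 3.1.* Play the flow of the regularized leader on $\mathcal X$, with $\Psi=\Phi/\eta$ and losses $f_t$. By Lemma 3.3(a), $\Phi(X^\pi)\le0$. Since $\log(1+x)\le x$, condition 3 gives $\Phi\ge-3H\bar\Gamma$ on $\mathcal X$. By Lemma 3.3(b), $\operatorname{st}_t\le2\eta(H+1)^4$. Hence (4) bounds the regret by

$$3H\bar\Gamma/\eta+2\eta K(H+1)^4,$$

and optimizing $\eta$ gives the stated bound. Each leader solves a determinant maximization problem of size polynomial in $(SA)^\Lambda$ and $H$.

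For the last claim, put $R=S^2A$, so that $E_0\le R$ and $E_{j+1}\le RE_j$. Let $j$ be the largest index with $E_j\le\sqrt{RE_\Lambda}$. The index $0$ qualifies, so $j$ exists. Either $j=\Lambda$ or $E_j>\sqrt{E_\Lambda/R}$, and in both cases $E_\Lambda/E_j\le\sqrt{RE_\Lambda}$. Finally, $E_\Lambda=m_0m_\Lambda\Gamma^2\le(SA\Gamma)^2$. ∎

### 3.2 Optimality

We now define the hard problem. Let $q_1,\dots,q_k\ge2$ be powers of two. The secret consists of independent uniform vectors $x_{i,c}\in\mathbb F_2^{\log_2q_i}$, for $i\in[k]$ and $c\in[n]$. A *planted sample* contains independent uniform indices $c_i\in[n]$, independent uniform nonzero vectors $b_i\in\mathbb F_2^{\log_2q_i}$, and the label

$$y=\sum_{i=1}^k\langle b_i,x_{i,c_i}\rangle+\zeta\pmod 2,\qquad\zeta\sim\mathrm{Bernoulli}(0.01).$$

In a *null sample*, $y$ is an independent fair bit.

**Assumption 3.4 (Sparse noisy parity).** *For all constants $k\ge2$ and $\delta,c>0$, the following holds for large $n$. If $d\ge1$, every $q_i\le n/d$, and*

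$$N\le n^{-\delta}\,d\prod_{i=1}^k\sqrt{nq_i/d},$$

*then no circuit of size $n^{cd}$ distinguishes $N$ planted samples from $N$ null samples with advantage $1/4$.*

The *binary case*, in which every $q_i=2$, is the standard conjecture on noisy $k$-XOR, in partite form. It goes back to Feige (2002) and Alekhnovich (2003), and its trade-off is supported by sum-of-squares lower bounds (Kothari et al., 2017). The case of larger $q_i$ is less studied. Kocurek and Manohar (2025) found a threshold of the same form for sparse equations over large fields. As further evidence, we prove in Appendix B that the usual local obstruction holds throughout the stated range.

**Proposition 3.5.** *For the parameters of Assumption 3.4, with probability $1-o(1)$ over the indices and the vectors $b_i$, every set of at most $dn^{\delta/(2k)}$ planted labels is uniformly distributed.*

To cover all running times at once, define

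$$\Gamma_d=d\,(S/d)^{\Lambda/2}\prod_{i=1}^{\Lambda-1}\sqrt{\min\{m_i,S/d\}}.$$

**Theorem 3.6.** *Suppose Assumption 3.4 holds. Fix $\Lambda\ge2$, $\delta\in(0,1)$ and $c>0$. Let $S$ be large, $A,H,K\le S^c$ and $1\le d\le S^{1-\delta}$. For every placement of the adversarial steps, every learner with running time at most $S^{cd}$ has worst-case regret at least*

$$\tfrac1{90}\min\Big\{K,\sqrt{KS^{-\delta}\Gamma_d}\Big\},$$

*even with full information. The binary case of the assumption gives the same bound with the product in $\Gamma_d$ omitted.*

*Proof.* Take $k=\Lambda$, $n=\lfloor S/\log^2S\rfloor$ and $q_\Lambda=2$. For $i<\Lambda$, let $q_i$ be the largest power of two not exceeding $\min\{m_i,n/d\}$, or let $q_i=2$ in the binary case. For large $S$, the number $N=\lceil S^{-\delta}\Gamma_d\rceil$ is admissible in Assumption 3.4 with $\delta/2$ in place of $\delta$. Put $B=\lceil K/N\rceil$ and $\varepsilon=1/(6\sqrt B)$. Given $N$ samples, we use each in turn for $B$ episodes, stopping after $K$ episodes.

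*The environment.* Let $n_0=\lfloor S/2\rfloor$. A state is a pair $(e,u)\in\mathbb F_2\times\mathbb Z_{n_0}$. Draw independent uniform addresses $\varphi_i(c)\in\mathbb Z_{n_0}$ for $i\in[\Lambda]$ and $c\in[n]$.

Segment $i\ge1$ has at least $r_i=\lceil\log_Aq_i\rceil$ steps. Number its last $r_i$ steps $j=0,\dots,r_i-1$. At the step numbered $j$, action $a$ adds $A^ja$ to $u$. All other stationary transitions leave the state unchanged. These rules do not depend on the episode.

The final addition takes place at step $h_{i+1}$, where the adversary uses its result $u'$. Let $v_i$ be the remainder modulo $q_i$ of the integer $(u'-\varphi_i(c_i))\bmod n_0$, read as a vector through its binary digits. Then:

- step $h_1$ leads to the state $(0,\varphi_1(c_1))$;
- for $1\le i<\Lambda$, step $h_{i+1}$ leads to $(e+\langle b_i,v_i\rangle,\;\varphi_{i+1}(c_{i+1}))$;
- at step $H$, the player's *answer* is $\hat y=e+\langle b_\Lambda,v_\Lambda\rangle$, and the loss is $\mathbf 1\{\hat y\ne y+\xi_t\}$.

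Here the $\xi_t$ are independent $\mathrm{Bernoulli}((1-\varepsilon)/2)$ bits, and all other losses are zero. Each rule depends only on the current state and action and on data drawn in advance, so this is a valid environment. Since $\xi_t$ is hidden until the answer is given, a player's expected loss in an episode is

$$(1+\varepsilon)/2-\varepsilon\Pr(\hat y=y).\tag{6}$$

*A good Markov policy.* Suppose the samples are planted. In segment $i$, assign to each $c\in[n]$ the path of $u$-values that starts at $\varphi_i(c)$ and plays the base-$A$ digits of $x_{i,c}$. Define a Markov policy that ignores $e$ and follows this path whenever it is the only assigned path through $(h,u)$.

Two given paths meet at a given step with probability $1/n_0$, and the idle steps create no further meetings. So the probability that one of a sample's $\Lambda$ paths meets another path is at most $\Lambda n\log_2S/n_0=o(1)$. If none does, then $v_i=x_{i,c_i}$ for all $i$. Thus the policy answers $y$ with probability at least $0.98$.

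*The test.* Simulate the learner, pick a uniformly random episode, and accept if $\hat y=y$ in that episode. If the worst-case regret is below $\varepsilon K/10$, then by (6) planted samples are accepted with probability at least $0.88$.

For null samples, the learner's information about $y$ consists of fewer than $B$ bits $y+\xi_t$. The laws of one such bit under $y=0$ and $y=1$ have relative entropy at most $4\varepsilon^2$. By Pinsker's inequality, the two joint laws are within total variation $\sqrt{2B\varepsilon^2}<1/4$. Null samples are therefore accepted with probability at most $5/8$.

The test has advantage above $1/4$ and size $n^{O(d)}$, and its coins can be fixed. This contradicts the assumption. Hence the regret is at least $\varepsilon K/10\ge\min\{K,\sqrt{KN}\}/90$. ∎

Taking $d=1$ and comparing with Theorem 3.1 gives the following.

**Corollary 3.7.** *Suppose Assumption 3.4 holds, and fix $\Lambda\ge2$ and $\delta>0$. Suppose that $A$ is fixed, or that the adversarial steps are consecutive and $A\le S$. For large $S$, with $H$ and $K\ge\Gamma$ polynomially bounded in $S$, the best polynomial-time regret with full information lies between*

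$$S^{-\delta}\sqrt{K\Gamma}\qquad\text{and}\qquad O(H^{5/2}SA^{3/4})\sqrt{K\Gamma}.$$

When $A$ is fixed, $\Lambda$ is even and $H=\Lambda+1$, we have $\bar\Gamma\le A(SA)^{\Lambda/2}$. In that case the optimal exponent of $S$ is exactly $\Lambda/4$, and only the binary case of the assumption is needed.

## 4 LEARNING FROM BANDIT FEEDBACK

From now on the adversarial steps are consecutive. We give a family of learners that trades time for episodes and works with bandit feedback. Fix an integer $1\le d\le S$, and put

$$
k=2\lceil\Lambda/2\rceil,\qquad C=HS^2A^{\Lambda+1},\qquad J=1+HS^2A\log_2(K+1),
$$
$$
D=2kd\log(kS)\,(15S/d)^{k/2}.
$$

**Theorem 4.1.** *There are learners with running time $(kS)^{O(kd)}\operatorname{poly}(C,K)$ and regret*

*(a) $O(\sqrt{KC^3D})$ with full information;*

*(b) $O\big(C(HJDK^2)^{1/3}\big)+\tilde O(H^2S\sqrt{AK})$ with bandit feedback;*

*(c) $\tilde O\big(C\sqrt{JK}\,(HDS^\Lambda)^{1/4}+H^2S\sqrt{AK}\big)$ with bandit feedback.*

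The main tool is a regularizer for rank-one tensors, constructed in Appendix C.

**Lemma 4.2.** *There is a compact convex set $\mathcal K$, defined by linear and semidefinite constraints of size $(kS)^{O(kd)}$, whose coordinates include $y_{\mathbf c}$ for $\mathbf c\in[S]^k$, and a smooth convex function $\psi$ on $\mathcal K$, such that:*

*(a) for all $x_1,\dots,x_k\in[0,1]^S$, some $y\in\mathcal K$ has $y_{\mathbf c}=\prod_ix_i(c_i)$ for every $\mathbf c$;*

*(b) $\max\psi-\min\psi\le D$;*

*(c) $B_\psi(y,y')\ge\frac12\max_{\mathbf c}(y_{\mathbf c}-y'_{\mathbf c})^2$.*

Segments $1,\dots,\Lambda-1$ now have one step each, so we keep only records whose state in these segments equals the context. The *type* of a record is what remains after deleting the contexts $c_1,\dots,c_i$ and these repeated states. There are at most $C$ types and at most $CS^\Lambda$ records. The weights $w_t$ of the records of one type sum to one, and so

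$$\sum_{\alpha\ne\emptyset}w_t(\alpha)\le C.\tag{7}$$

Let $\mathcal Y(p)$ be the set of unit flows $\mu$ for the kernels $p$, together with a point $y^\tau\in\mathcal K$ for each type $\tau$, subject to

$$\mu(\alpha)=y^\tau_{(c_1,\dots,c_i,1,\dots,1)}\quad\text{for every record $\alpha$ of type }\tau.$$

By (3) and Lemma 4.2(a), the flow of every Markov policy extends to a point of $\mathcal Y(p)$. This remains true when the rows of $p$ sum to less than one. For parameters $\eta,\gamma>0$ and $\lambda\ge0$, let

$$\Psi=\frac1\eta\sum_\tau\psi(y^\tau)-\lambda\sum_{\alpha\neq\emptyset}\log(\mu(\alpha)+\gamma).$$

**Algorithm 1.** Put $\kappa=\log(2HS^2AK^2)$. For each stationary step $h$, keep the counts $n=n_h(s,a,s')$ of observed transitions and their sums $\bar n=\sum_{s'}n_h(s,a,s')$.

1. At the start of an epoch, compute and freeze
$$p^-_h(s'|s,a)=\frac{(\sqrt n-\sqrt\kappa)_+^2}{\max\{\bar n,1\}},\qquad r_h(s,a,s')=\frac{(\sqrt n-\sqrt\kappa)_+^2}{(\sqrt n+\sqrt\kappa)^2}.$$
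Restart the regularized leader on $\mathcal Y(p^-)$ with regularizer $\Psi$.
2. In episode $t$, play the strategy of the leader's flow $\mu_t$. Let $\chi_t$ be the product of $r_h$ over the stationary transitions that occur.
3. Give the leader the loss vector
$$\hat f_t(\alpha)=\frac{\chi_t\,\mathbf 1\{\alpha\text{ is visited}\}\,\ell^t_h(s,a)}{\mu_t(\alpha)+\gamma}.$$
4. End the epoch if some value $n+1$ has at least doubled since the epoch began.

Let $\mathcal G_t$ be the event that $rp\le p^-\le p$ entrywise for the values in use in episode $t$. It is determined before that episode. Write $\mathbb E_t$ for expectation given the earlier episodes. The next lemma is proved in Appendix D.

**Lemma 4.3.**

*(a) With probability at least $1-1/K$, all the events $\mathcal G_t$ hold.*

*(b) On $\mathcal G_t$, we have $\mathbb E_t[\chi_t\mathbf 1\{\alpha\text{ is visited}\}]\le w_t(\alpha)\mu_t(\alpha)$.*

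*(c) There are at most $J$ epochs, and $\sum_t(1-\chi_t)\le12HS\sqrt{AK\kappa}$.*

*Proof of Theorem 4.1.* By Lemma 4.2(c), $B_\Psi\ge\|\mu-\mu'\|_\infty^2/(2\eta)$. A loss vector $g_t$ on the records therefore has $\operatorname{st}_t\le\eta\|g_t\|_1^2/2$.

For (a), run the leader on $\mathcal Y(p)$ with $\lambda=0$ and the true losses $f_t$. By (4) and (7), the regret is at most $CD/\eta+\eta KC^2/2$. Optimizing $\eta$ proves the claim.

For (b) and (c), run Algorithm 1 and put

$$Z_t=\sum_{\alpha\text{ visited}}\frac{\chi_t}{\mu_t(\alpha)+\gamma}.$$

Then $\|\hat f_t\|_1\le Z_t\le H/\gamma$, and the loss suffered in episode $t$ is at most

$$\langle\hat f_t,\mu_t\rangle+H(1-\chi_t)+\gamma Z_t.$$

Fix a Markov policy $\pi$, and let $\mu^{\pi,-}_t$ be its flow for the current $p^-$. On $\mathcal G_t$ we have $\mu_t^{\pi,-}\le\mu^\pi$. Lemma 4.3(b) and (7) then give

$$\mathbb E_t\langle\hat f_t,\mu^{\pi,-}_t\rangle\le V_t(\pi),\qquad\mathbb E_tZ_t\le C.$$

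Apply (4) in each epoch, with $\mu_t^{\pi,-}$ as the comparator. When all $\mathcal G_t$ hold, we may multiply the nonnegative terms $\langle\hat f_t,\mu_t^{\pi,-}\rangle$, $Z_t$ and $\operatorname{st}_t$ by $\mathbf 1_{\mathcal G_t}$. Otherwise the total loss is at most $HK$. Taking expectations, the regret is at most

$$
\frac{JCD}{\eta}+J\lambda CS^\Lambda\log(1+1/\gamma)+\gamma KC+\sum_t\mathbb E[\operatorname{st}_t\mathbf 1_{\mathcal G_t}]+12H^2S\sqrt{AK\kappa}+H.\tag{8}
$$

For (b), take $\lambda=0$ and use $\operatorname{st}_t\le\eta HZ_t/(2\gamma)$. The leading terms of (8) become $JCD/\eta$, $\gamma KC$ and $\eta HKC/(2\gamma)$. Their product is $C^3HJDK^2/2$. Choosing $\eta$ and $\gamma$ to make them equal proves (b).

For (c), we also use the barrier. For $a\ge0$,

$$\sup_{x>0}\{a(1-x)-\lambda(x-1-\log x)\}=a-\lambda\log(1+a/\lambda)\le\frac{a^2}{2\lambda}.$$

Apply this to each of the $H$ visited records, with $x=(\mu(\alpha)+\gamma)/(\mu_t(\alpha)+\gamma)$ and $a=\hat f_t(\alpha)(\mu_t(\alpha)+\gamma)\le1$. It gives $\operatorname{st}_t\le H/(2\lambda)$. Taking the geometric mean with $\operatorname{st}_t\le\eta Z_t^2/2$, we obtain $\operatorname{st}_t\le\frac12Z_t\sqrt{\eta H/\lambda}$.

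Set $\gamma=1/(KC)$. The leading terms of (8) are now

$$JCD/\eta,\qquad J\lambda CS^\Lambda\log(1+KC),\qquad\tfrac12KC\sqrt{\eta H/\lambda}.$$

The product of the first two and the square of the third does not depend on $\eta$ or $\lambda$. Making the three terms equal proves (c). ∎

**Corollary 4.4.** *Fix $\Lambda\ge2$, $A$, $H$, $\theta\in[0,1)$ and a small $\delta>0$, and let $d=\lceil S^\theta\rceil$. Suppose the binary case of Assumption 3.4 holds. For large $S$, under either kind of feedback:*

*(a) time $S^{O(d)}$ suffices for regret at most $K/100$ with $K=\tilde O(S^9(S/d)^{\Lambda/2})$ episodes, and does not suffice with $K\le S^{-\delta}d(S/d)^{\Lambda/2}$;*

*(b) if $\Lambda\ge7$ and $\theta<1-4/(\Lambda-2)$, then no learner with running time $2^{S^\theta}\operatorname{poly}(S,K)$ has regret $\tilde O(S^{3/2}\sqrt K+S^2)$.*

*Proof.* Part (a) follows from Theorems 4.1(b) and 3.6, since $C^3HJD=\tilde O(S^9(S/d)^{\Lambda/2})$. In part (b), the condition on $\theta$ says that $d(S/d)^{\Lambda/2}\ge S^{3+3\delta}$ for some $\delta>0$ and all large $S$. At $K=\lceil S^{3+\delta}\rceil$, Theorem 3.6 gives regret at least $K/90$, whereas the proposed bound is $o(K)$. ∎

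Thus, for large $\Lambda$, the exponential running time of the second algorithm of Schlisselberg et al. (2026) is close to necessary.

## 5 DISCUSSION

We have shown that, under a noisy parity assumption, a constant number of adversarial transitions already separates efficient from inefficient learning in tabular MDPs. With full information, the size of the separation is determined by the spacing of these transitions. For a fixed number of actions, an adversarial step multiplies the number of episodes needed by about $\sqrt S$ if it directly follows another one. It multiplies it by about $S$ if the policy has time to steer in between.

Our bounds generally match only up to a polynomial factor of fixed degree, and two questions about bandit feedback remain open. For consecutive steps we determined the number of episodes needed, but the best polynomial-time coefficient of $\sqrt K$ is only located between $S^{\Lambda/4-o(1)}$ and $S^{3\Lambda/8+O(1)}$. For widely spaced steps our lower bound still applies, but we have no matching bandit algorithm.

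## APPENDIX

### A Proof of Lemma 3.3

(a) Let $u$ and $v$ be the unit flows of $\pi$ on $\mathcal U$ and $\mathcal V$, and let $X^\pi$ be the outer product of $(u,v)$ with itself. Condition 1 is (3). Condition 2 and $\Omega+X^\pi\succ0$ are immediate.

For the trace, consider a step of segment $i\le j$. The entries of $u$ at this step sum to $S^i$, and (5) gives $u_\alpha/\Omega_{\alpha\alpha}\le m_0\cdots m_i$. So this step contributes at most $E_i\le E_j$ to $\operatorname{Tr}(\Omega^{-1}X^\pi)$. Likewise, a step of a later segment contributes at most $E_\Lambda/E_j$. Including the roots, the trace is at most $2+H\bar\Gamma\le3H\bar\Gamma$.

(b) Place each value $f_t$ at the pair $(\alpha,\beta)$ of its record, with zeros elsewhere. This gives a matrix $L$ on $\mathcal U\sqcup\mathcal V$ supported on the block $\mathcal U\times\mathcal V$. By condition 1, $\langle f_t,\mu-\mu'\rangle=\langle L,\Delta\rangle$, where $\Delta=X-X'$.

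If $\alpha$ is complete in segment $j$, let $w_\alpha(\beta)$ be the product of the adversarial transition probabilities along $\beta$, starting from the last pair of $\alpha$. Otherwise let $w_\alpha$ be the indicator of the root. In either case,

$$0\le L_{\alpha\beta}\le w_t(\alpha)\,w_\alpha(\beta).$$

Take any point of $\mathcal X$, with blocks $P,M,Q$, and let $Y$ be $\Omega$ plus its matrix. Inequality (2) holds for $w_\alpha$ and flows on $\mathcal V$. Applying it to each column of $Q$, and then to the root row, gives $w_\alpha^\top Qw_{\alpha'}\le(H+1)^2$.

At each step, the numbers $w_\alpha(\beta)\Omega_{\beta\beta}$ sum to at most one. Since $w_{\alpha'}\le1$, the diagonal part contributes at most $H+1$. Hence

$$\sum_{\beta,\beta'\in\mathcal V}w_\alpha(\beta)\,Y_{\beta\beta'}\,w_{\alpha'}(\beta')\le2(H+1)^2.$$

The same argument gives the same bound on $\mathcal U$, with $w_t$ on both sides. All entries of $Y$ are nonnegative, so

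$$\|Y^{1/2}LY^{1/2}\|_F^2=\sum_{\alpha,\alpha'}Y_{\alpha\alpha'}\sum_{\beta,\beta'}L_{\alpha\beta}Y_{\beta\beta'}L_{\alpha'\beta'}\le4(H+1)^4.$$

The second derivative of $\Phi$ at this point in direction $\Delta$ is $\|Y^{-1/2}\Delta Y^{-1/2}\|_F^2$. By Cauchy–Schwarz, it is at least $\langle L,\Delta\rangle^2/(4(H+1)^4)$. This holds along the whole segment from $X'$ to $X$, and Taylor's formula gives the claim. ∎

### B Proof of Proposition 3.5

The secret is uniform and independent of the noise. It therefore suffices to show that no nonempty set of at most $dn^{\delta/(2k)}$ of the sampled linear forms sums to zero.

By orthogonality of characters, $t$ given samples sum to zero with probability $\prod_i\mathbb E\,T_i^t$, where

$$T_i=\mathbb E_{c,b}(-1)^{\langle b,x_{i,c}\rangle}=\frac{q_i}{q_i-1}\cdot\frac{U_i-n/q_i}{n}.$$

Here $U_i\sim\mathrm{Binomial}(n,1/q_i)$ counts the zero blocks in part $i$ of the secret. The moment form of Bernstein's inequality gives

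$$(\mathbb E|U_i-n/q_i|^t)^{1/t}=O\big(\sqrt{tn/q_i}+t\big).$$

Since $q_i\le n/d$ and $t\le dn^{\delta/(2k)}$, it follows that $(\mathbb E|T_i|^t)^{1/t}=O\big(n^{\delta/(4k)}\sqrt{t/(nq_i)}\big)$.

There are at most $(eN/t)^t$ sets of size $t$. For a constant $c_k$, the probability that one of them sums to zero is thus at most

$$\big(c_k\,n^{-3\delta/4}(t/d)^{k/2-1}\big)^t\le\big(c_k\,n^{-\delta/2}\big)^t.$$

The sum over $t\ge1$ is $o(1)$. ∎

### C Proof of Lemma 4.2

Let $G=[k]\times[S]$, $n=kS$, $r=kd/2$ and $\nu=\binom nr$. Note that $k/2\le r\le n/2$.

Use coordinates $y_B\in[-1,1]$ for the sets $B\subseteq G$ with $|B|\le2r$, and fix $y_\emptyset=1$. Identify $\mathbf c$ with the set $\{(i,c_i):i\in[k]\}$. Define a matrix indexed by the $r$-subsets of $G$ by

$$\rho(y)_{TT'}=\frac{\mathbf 1\{T=T'\}+y_{T\triangle T'}}{2\nu}.$$

It has trace one. Let $\mathcal K$ be the set of $y$ with $\rho(y)\succeq I/(4\nu)$.

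For (a), take independent random signs indexed by $G$ with means $x_i(c)$, and let $y_B$ be the expected product of the signs in $B$. Then $(y_{T\triangle T'})$ is a second-moment matrix, so $\rho(y)\succeq I/(2\nu)$.

Next fix a $k$-set $B$, and let $\phi$ be the fraction of $r$-sets $T$ with $|T\cap B|=k/2$. It does not depend on $B$. Write $[x]_j$ for the falling factorial, which satisfies $[x]_j\ge(x/e)^j$ for integers $x\ge j$. Then

$$\phi=\binom k{k/2}\frac{[r]_{k/2}\,[n-r]_{k/2}}{[n]_k}\ge\Big(\frac r{e^2n}\Big)^{k/2}\ge\Big(\frac d{15S}\Big)^{k/2}.$$

Set $\psi(y)=(4/\phi)\operatorname{Tr}\rho(y)\log\rho(y)$. Its range is at most $(4/\phi)\log\nu\le D$, which proves (b).

For (c), we use monotonicity of quantum relative entropy (Lindblad, 1975). For positive definite matrices $\rho,\rho'$ of trace one, and orthogonal projections $\Pi_i$ summing to $I$, it states that

$$\operatorname{Tr}\rho(\log\rho-\log\rho')\ge\mathrm{KL}\big((\operatorname{Tr}\Pi_i\rho)_i\,\big\|\,(\operatorname{Tr}\Pi_i\rho')_i\big).$$

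The $r$-sets with $|T\cap B|=k/2$ form $\phi\nu/2$ disjoint pairs $\{T,T\triangle B\}$. Let $\Pi_\pm$ project onto the span of the corresponding vectors $e_T\pm e_{T\triangle B}$, and let $\Pi_0=I-\Pi_+-\Pi_-$. Then

$$\operatorname{Tr}\Pi_\pm\rho(y)=\phi\,(2\pm y_B)/4,\qquad\operatorname{Tr}\Pi_0\rho(y)=1-\phi.$$

The Bregman divergence of $\psi$ is $4/\phi$ times the quantum relative entropy. By Pinsker's inequality,

$$B_\psi(y,y')\ge4\,\mathrm{KL}\Big(\mathrm{Bernoulli}\big(\tfrac{2+y_B}4\big)\,\Big\|\,\mathrm{Bernoulli}\big(\tfrac{2+y'_B}4\big)\Big)\ge\tfrac12(y_B-y'_B)^2.\qquad∎$$

### D Proof of Lemma 4.3

(a) The successive outcomes at a stationary triple $(h,s,a)$ can be drawn in advance as an i.i.d. sequence. The binary relative entropy between $x$ and $x'$ is at least $(\sqrt x-\sqrt{x'})^2$. So for each fixed $\bar n\ge1$, Chernoff's bound gives

$$\Pr\big(|\sqrt n-\sqrt{\bar n\,p_h(s'|s,a)}|>\sqrt\kappa\big)\le2e^{-\kappa}.$$

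Take a union bound over $h,s,a,s'$ and $\bar n\le K$. With probability at least $1-1/K$, we always have

$$(\sqrt n-\sqrt\kappa)_+^2\le\bar n\,p\le(\sqrt n+\sqrt\kappa)^2,$$

and this implies $rp\le p^-\le p$. If $\bar n=0$, then $r=p^-=0$ and the inequalities are trivial. In all cases the rows of $p^-$ sum to at most one.

(b) By induction on (1), $\mu_t(\alpha)$ is a sum over the trajectory prefixes with record $\alpha$. Each term is the product of the strategy's action probabilities and the factors $p^-$ along the prefix.

In $\chi_t$, drop the factors from later transitions, each of which is at most one. The expectation is then at most $w_t(\alpha)$ times the same sum with $rp$ in place of $p^-$. On $\mathcal G_t$ we have $rp\le p^-$, and the claim follows.

(c) Each of the at most $HS^2A$ counts ends an epoch at most $\log_2(K+1)$ times. This bounds the number of epochs by $J$.

The frozen count $n$ satisfies $1-r\le4\sqrt{\kappa/(n+1)}$. Indeed, for $n\ge\kappa$ we have $1-r=4\sqrt{n\kappa}/(\sqrt n+\sqrt\kappa)^2$, and for $n<\kappa$ the right side of the bound exceeds one.

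The count $n_t$ just before episode $t$ satisfies $n_t+1<2(n+1)$. Hence $1-r\le6\sqrt{\kappa/(n_t+1)}$. For one step $h$, the final counts sum to $K$. By Cauchy–Schwarz, the total of $1-r$ over all episodes is therefore at most

$$12\sqrt\kappa\sum_{s,a,s'}\sqrt{n_h(s,a,s')}\le12S\sqrt{AK\kappa}.$$

Since $1-\chi_t\le\sum_h(1-r_h)$, summing over the steps finishes the proof. ∎

### E Numerical Accuracy

Each convex program above consists of a polytope and matrix inequalities. The point constructed for any Markov policy satisfies the matrix inequalities strictly. Working in the affine hull of the polytope, the ellipsoid method finds a feasible $\tilde x_t$ with $F_t(\tilde x_t)\le\min F_t+\xi$. It takes time polynomial in the size of the program and in $\log(1/\xi)$. Optimality of $x_t$ then gives $B_\Psi(\tilde x_t,x_t)\le\xi$.

In Theorem 3.1, Lemma 3.3(b) shows that playing $\tilde\mu_t$ changes the expected loss by $O(H^2\sqrt{\eta\xi})$ per episode.

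In Theorem 4.1, we have $\|\tilde\mu_t-\mu_t\|_\infty\le\sqrt{2\eta\xi}$, which suffices for part (a). For parts (b) and (c), use $\tilde\mu_t$ both for play and in the estimator, so that Lemma 4.3 holds for $\tilde\mu_t$. Take $\sqrt{2\eta\xi}\le\gamma/(HK)$. Then $\sum_t\langle\hat f_t,\tilde\mu_t-\mu_t\rangle\le1$ and $\hat f_t(\alpha)(\mu_t(\alpha)+\gamma)\le2$, so only the constants in the regret bounds change.
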